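# The exact cost of pairwise zipping in combinatorial filter reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much can pairs of states reveal about the memory a robot needs? A recent fixed-parameter algorithm reduces combinatorial filters by finding a minimum clique cover subject to zipper constraints on pairs of states. We show that this cover can be smaller than every equivalent filter, and determine by exactly how much. If the cover has $z\ge2$ cliques, the possible sizes of the minimal filter, over unrestricted alphabets, are precisely the integers from $z$ to $\lambda(z-1)+1$. Here $\lambda(k)$, the number of maximal intersecting families on $k$ points, is doubly exponential in $k$. For fixed alphabets there are three regimes: one observation permits no gap, two give a worst case of $\lambda(z-1)^{1/4+o(1)}$, and three or more give $\lambda(z-1)^{1-o(1)}$. The gap stays doubly exponential when pairs are replaced by sets of any fixed size. Finally, the minimal size of an $n$-state filter is NP-hard to approximate within $n^{1-\varepsilon}$, even on a class of filters (with growing alphabets) whose covering instance depends only on $n$.

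## 1 Introduction

A combinatorial filter is a finite transition system that turns a stream of observations into a stream of outputs. The size of its smallest equivalent measures the memory that a task demands. Reduction works by merging compatible states, and mergers propagate: if some states are merged, then their successors under each observation must be merged too.

There may be exponentially many such *zipper constraints*. Since compatibility is decided by pairs, it is tempting to keep only the constraints on pairs. Zhang and Shell [22] do so, and build a fixed-parameter algorithm on the partial order that these constraints induce. But a cover can contain the three sides of a triangle in three different cliques without containing the triangle. This paper asks how much is lost by looking only at pairs.

### 1.1 Related Work

Paull and Unger [13] characterized the reduction of incompletely specified machines through *closed covers*, in which the successor set of every clique lies within a clique. Graphs of implied pairs are a textbook aid in searching for such covers [8]. For filters, minimization is NP-hard [12], and special cases, approximation and parameterized complexity are studied in [15]. The covering formulation in [20] constrains all compatible sets, as do the integer programming and SAT encodings in [19]. Those formulations are exact and are unaffected by our results.

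The closest work is [21], which identifies filters whose constraints can be repaired at no cost, and [22], which restricts the constraints to pairs and treats the resulting problem as equivalent to filter minimization [22, Lemma 5]. Example 9 shows that this equivalence fails. Filter minimization does remain fixed-parameter tractable in the parameters of [22], since two of them, the clique number and the clique cover number, have a product that bounds the number of states. However, an optimal pairwise cover need not yield a filter of its own size. We know of no earlier result quantifying the discrepancy.

Our bounds involve the Hoşten–Morris numbers [1,5]. Other borrowed tools are credited where they appear.

### 1.2 Contributions

Write $z$ for the optimum of the pairwise problem and $\mu$ for the size of a minimal filter. Theorem 22 determines all pairs $(z,\mu)$ that occur over unrestricted alphabets. The first extreme values are:

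| $z$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| largest $\mu$ | 2 | 3 | 5 | 13 | 82 | 2647 | 1422565 |

For each $z$, the whole range is realized by filters with the *same* compatibility graph and the *same* pairwise constraints. Hence no processing of that instance can recover $\mu$.

Theorem 24 finds the logarithm of the worst case, asymptotically, for every fixed alphabet size. Theorem 25 shows that constraints on sets of bounded size do not close the gap. Theorem 26 shows that the information missing from the pairs suffices to make approximation hard.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $\lg=\log_2$.

**Definition 1 (filter).** A *filter* $\mathscr F=(V,v_0,Y,\tau,C,c)$ has a finite state set $V$, an initial state $v_0$, a finite set $Y$ of observations, a partial transition function $\tau:V\times Y\hookrightarrow V$, and an output function $c:V\to C$. All states are assumed reachable from $v_0$.

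For a word $w\in Y^*$, let $v\cdot w$ be the state reached from $v$ by tracing $w$, if there is one. For $U\subseteq V$, let $U\cdot w$ be the set of those $u\cdot w$, $u\in U$, that exist.

> **Problem: Filter Minimization (FM)**
> *Input:* A filter $\mathscr F$.
> *Output:* A filter with fewest states that traces every word $\mathscr F$ traces, with the same output.

The number of states in a solution is denoted $\mu(\mathscr F)$.

**Definition 2 (compatibility, covers).** States $u,v$ are *compatible* if $c(u\cdot w)=c(v\cdot w)$ for every word $w$, including the empty word, for which both sides exist. The *compatibility graph* $G_{\mathscr F}$ joins distinct compatible states. A *cover* is a collection of non-empty cliques of $G_{\mathscr F}$ with union $V$. It *holds* a set $U$ if one of its cliques contains $U$.

**Definition 3 (zipped and closed covers).** A cover is *$r$-zipped* if it holds $U\cdot y$ whenever it holds $U$, $|U|\le r$ and $y\in Y$. It is *zipped* if it is 2-zipped, and *closed* if it is $r$-zipped for all $r$.

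The *zipper constraints* $\mathcal Z_{\mathscr F}$ of [22] are the ordered pairs of edges $(U;U\cdot y)$. Sets with at most one state are always held, so being zipped depends only on $G_{\mathscr F}$ and $\mathcal Z_{\mathscr F}$.

> **Problem: Minimum Zipped Clique Cover (MZCC)**
> *Input:* $G_{\mathscr F}$ and $\mathcal Z_{\mathscr F}$.
> *Output:* A zipped cover with fewest cliques.

Let $z_r(\mathscr F)$ be the least size of an $r$-zipped cover. The optimum of MZCC is $z(\mathscr F)=z_2(\mathscr F)$.

**Lemma 4 ([13]; [20, Theorem 24]).** The least size of a closed cover is $\mu(\mathscr F)$.

Hence $z=z_2\le z_3\le\dots\le\mu$.

**Definition 5 (intersecting families).** A family of non-empty sets is *intersecting* if every two members meet. The number of maximal intersecting families of subsets of $[k]$ is denoted $\lambda(k)$.

An intersecting family is maximal exactly when it contains one set from each complementary pair. The simplest examples are the $k$ *stars*, each consisting of all sets that contain a given point.

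**Lemma 6 (see [1]).** The values $\lambda(1),\dots,\lambda(7)$ are $1,2,4,12,81,2646,1422564$, and $\lg\lambda(k)\sim 2^k/\sqrt{2\pi k}$.

## 3 Zippers and types

### 3.1 Typings

We describe a state by the cliques that contain it, following the usual correspondence between clique covers and set representations [3].

**Definition 7 (typing).** A *typing* assigns to each state $v$ a non-empty set $T(v)$ of *points*, its *type*, so that whenever $T(u)$ meets $T(v)$:

1. $c(u)=c(v)$;
2. $T(u\cdot y)$ meets $T(v\cdot y)$ for every $y\in Y$ for which both children exist.

For a family $\mathcal A$ of sets, put $V(\mathcal A)=\{v\mid T(v)\in\mathcal A\}$.

**Property 8.** A zipped cover $\{K_1,\dots,K_z\}$ gives a typing $T(v)=\{i\mid v\in K_i\}$. Conversely, under any typing, $V(\mathcal A)$ is a clique for each intersecting $\mathcal A$, and the non-empty *point cliques* $K_i=\{v\mid i\in T(v)\}$ form a zipped cover.

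*Proof.* In both directions, two types meet exactly when the two states lie in a common $K_i$. Condition 2 is therefore the zipper condition, and condition 1 holds within any clique. For the converse, iterating condition 2 along a word and then applying condition 1 shows that states whose types meet are compatible. ∎

Our constructions use two outputs. The initial state $\rho$ is red and has type $\{0\}$, and every other state is white.

**Example 9.** Consider the following filter, where a dash marks a missing transition.

| | $\rho$ | $x_1$ | $x_2$ | $x_3$ | $x_{12}$ | $x_{23}$ | $x_{13}$ |
|---|---|---|---|---|---|---|---|
| $a$ | – | $x_2$ | $x_3$ | $x_1$ | $x_{23}$ | $x_{13}$ | $x_{12}$ |
| $b$ | $x_1$ | $x_{23}$ | – | – | $x_{13}$ | – | $x_{12}$ |
| $p$ | – | $\rho$ | $x_2$ | – | – | $x_{23}$ | – |

The subscripts define a typing. Observation $p$, preceded by rotations $a$, separates any two white states with disjoint types. In particular $\rho,x_1,x_2,x_3$ are pairwise incompatible, so $z=4$.

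Suppose a closed cover has four cliques. They must be $\{\rho\},K_1,K_2,K_3$, where $x_i\in K_i$ and every type in $K_i$ contains $i$. As $x_{12}$ is covered, rotation shows that $\{x_1,x_{12}\}$ or $\{x_1,x_{13}\}$ is held. Applying $b$ and rotating, all three sides of the triangle $\Delta=\{x_{12},x_{23},x_{13}\}$ are held. This forces $K_1=\{x_1,x_{12},x_{13}\}$. But $K_1\cdot b=\Delta$ is not held, a contradiction. The five maximal cliques do form a closed cover, so $\mu=5$.

### 3.2 Completing a zipped cover

The extra clique in Example 9 corresponds to the one maximal intersecting family on three points that is not a star. Completion by such families is known in topology as the superextension [17]. It turns any zipped cover into a closed one.

**Lemma 10 (Completion).** Let $z=z(\mathscr F)\ge2$, and let a minimum zipped cover have $k_o$ cliques with output $o$. Summing over the outputs that occur,
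$$\mu(\mathscr F)\le\sum_o\lambda(k_o)\le\lambda(z-1)+1.$$

*Proof.* Use the typing of Property 8. Take the non-empty cliques $V(\mathcal M)$, where $\mathcal M$ is a maximal intersecting family on the points of one output. They cover $V$. The types of the states in $V(\mathcal M)\cdot y$ meet pairwise, so they belong to one output and extend to another such family. The cover is therefore closed, which gives the first inequality.

For the second, we show that
$$\lambda(i)+\lambda(j)\le\lambda(i+j-1)+1.\tag{1}$$
Write $[i+j-1]=P\cup Q$ with $|P|=i$ and $|Q|=j$, so that $P\cap Q$ is a single point. A maximal intersecting family $\mathcal M$ on $P$ lifts to the maximal intersecting family $\{A\mid A\cap P\in\mathcal M\}$. This map is injective, as is its analogue for $Q$. If a family is a lift from both sides, then membership of $A$ depends only on $A\cap P\cap Q$, so the family is the star of the common point. This proves (1).

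Taking $j=2$ gives $\lambda(i)+1\le\lambda(i+1)$, so (1) implies $\lambda(i)+\lambda(j)\le\lambda(i+j)$. At least two outputs occur, since otherwise $\{V\}$ would be a zipped cover. Divide the outputs into two non-empty groups, apply superadditivity within each, and finish with (1). ∎

Sometimes completion costs nothing. The *Hajós graph* is the white part of the compatibility graph in Example 9: a triangle $u_1u_2u_3$ and vertices $w_1,w_2,w_3$, with $w_i$ joined to $u_j$ for $j\ne i$. Below, case (ii) follows the language-comparability argument of [21], and case (iii) uses an argument from the study of hereditary clique-Helly graphs [14,18].

**Property 11.** We have $\mu(\mathscr F)=z(\mathscr F)$ if (i) $z(\mathscr F)\le3$, or (ii) there is only one observation, or (iii) $G_{\mathscr F}$ has no Hajós subgraph, induced or otherwise.

*Proof.* (i) The case $z=1$ is trivial, and Lemma 10 gives the others.

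(ii) The sets of words traceable from the states form a chain. In a maximal clique $Q$, choose $v$ whose set is largest. Any state compatible with $v$ is compatible with all of $Q$, and so lies in $Q$. The states chosen for different maximal cliques are thus pairwise incompatible. Hence there are at most $z$ maximal cliques, and they form a closed cover.

(iii) Let $\mathbb K$ be a minimum zipped cover, and $\Gamma$ the graph on $V$ formed by its held edges. Observations send cliques of $\Gamma$ to cliques of $\Gamma$, so the maximal cliques of $\Gamma$ form a closed cover. For each such clique $Q$, choose a minimal $S\subseteq Q$ contained in no other.

Suppose $S$ has distinct members $u_1,u_2,u_3$. Each $S\setminus\{u_i\}$ lies in a maximal clique omitting $u_i$, which must contain some $w_i$ not adjacent to $u_i$ in $\Gamma$. Then $w_i\notin Q$ and $w_i$ is adjacent to $u_j$ for $j\ne i$. These six vertices are distinct and carry a Hajós subgraph.

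Thus $|S|\le2$, so $S\subseteq K$ for some $K\in\mathbb K$. Since $Q$ is the only maximal clique of $\Gamma$ containing $K$, the map $Q\mapsto K$ is injective. ∎

A gap therefore needs six states with one output and a further state with another. No counterexample has fewer states than Example 9.

## 4 Hub filters

To attain the bound in Lemma 10, we must force a closed cover to hold large sets. Symmetry provides the means.

**Lemma 12.** Let $H$ be a set of $N$ states such that every permutation of $H$ is induced by some word. Let $\mathbb K$ be a closed cover and $s=\max_{K\in\mathbb K}|K\cap H|$. Then $\mathbb K$ holds every $s$-subset of $H$, and $|\mathbb K|\ge\binom Ns$.

*Proof.* One $s$-subset is held, so by closedness all are. By the choice of $s$, no clique contains two of them. ∎

**Construction 13 (Hub filter).** Take a family $\mathcal X$ of non-empty proper subsets of $[k]$, a collection $\mathfrak Q$ of intersecting subfamilies of $\mathcal X$, and an integer $N\ge\max\{5,|\mathcal X|+1\}$.

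Besides $\rho$, there is a state $x_A$ of type $A$ for each $A\in\mathcal X$, and a set $H=\{h_1,\dots,h_N\}$ of *hubs* of type $[k]$. The number of states is $n=N+|\mathcal X|+1\le2N$. Each observation is defined only where indicated:

1. for each white $v$, one sends $\rho$ to $v$;
2. for each disjoint $A,B\in\mathcal X$, one sends $x_A$ to $\rho$ and fixes $x_B$;
3. for any $U,U'$, each a pair of distinct states whose types meet, one maps $U$ bijectively to $U'$;
4. two permute $H$, as the cycle $(h_1\,\cdots\,h_N)$ and the transposition $(h_1\,h_2)$;
5. for each $\mathcal Q\in\mathfrak Q$, one maps $\{h_1,\dots,h_{|\mathcal Q|}\}$ bijectively to $V(\mathcal Q)$.

The first two kinds adapt the graph realization in [21, Theorem 17].

**Property 14.** In a hub filter, states are compatible exactly when their types meet, and $\mathcal Z_{\mathscr F}$ consists of all ordered pairs of edges. Thus $G_{\mathscr F}$ and $\mathcal Z_{\mathscr F}$ do not depend on $\mathfrak Q$. Also $z(\mathscr F)\le k+1$.

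*Proof.* Only an observation of kind 2 produces two children with disjoint types, and their parents have disjoint types. So we have a typing, and Property 8 applies. States with disjoint types are separated by their outputs or by kind 2. Kind 3 supplies every constraint. ∎

In particular, every edge is downstream of every other. The partial order whose height and width are the parameters of [22] collapses to a single element.

**Lemma 15.** In a hub filter:

- (a) any cover holding $H$, all edges, and $V(\mathcal Q)$ for all $\mathcal Q\in\mathfrak Q$ is closed;
- (b) any closed cover with fewer than $n$ cliques holds $V(\mathcal Q)$ for all $\mathcal Q\in\mathfrak Q$.

*Proof.* (a) Under kinds 1 and 2, the image of a clique has at most one state. Under kinds 3, 4 and 5 it lies in an edge, in $H$, and in some $V(\mathcal Q)$, respectively.

(b) The cover holds some edge, and so by kind 3 it holds $\{h_1,h_2\}$. Lemma 12 applies with $s\ge2$, giving $\binom Ns<n\le2N\le\binom N2$. Hence $s\ge N-1\ge|\mathcal X|$. The domain of each observation of kind 5 is therefore held, and so is its image. ∎

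## 5 Small alphabets

Hub filters spend one observation on each clique they force. This section treats alphabets of fixed size.

### 5.1 Register filters

We generate the cliques with a shift register, in the spirit of the classical determinization lower bounds [11]. Its cells receive types from the following standard families [7], which were used for edge clique covers in [4].

**Definition 16.** For $A_1,\dots,A_t\subseteq[k]$, write $A_i^0=A_i$ and $A_i^1=[k]\setminus A_i$. The sets are *$r$-independent* if any $r$ or fewer of the sets $A_i^x$, with distinct indices $i$, have a common point.

**Property 17.** For $k\ge2$ there are $t(k)=\binom{k-1}{\lfloor k/2\rfloor-1}$ subsets of $[k]$ that are 2-independent, and $t(k)\sim\lg\lambda(k)$. If $k\ge r2^r\ln(2t)$, there are $t$ subsets of $[k]$ that are $r$-independent.

*Proof.* Take the $\lfloor k/2\rfloor$-subsets containing $1$. Any two meet, neither contains the other, and their union is not $[k]$. Stirling's formula and Lemma 6 give the asymptotics. For the second claim, uniformly random subsets fail with probability at most $(2t)^r(1-2^{-r})^k<1$. ∎

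**Construction 18 (Register filters).** Let $A_1,\dots,A_t\subseteq[k]$ be 2-independent, with $t\ge2$. Put $N=2^{t-1}$, $\sigma=(1\,2\cdots N)$ and $\pi=(1\,2)$.

The filter $\mathscr R_3$ has observations $a,b,p$. Its states are $\rho$, states $h_j,g_j$ ($j\in[N]$) and $q_1,\dots,q_{t-1}$ of type $[k]$, and states $(i,x)$ of type $A_i^x$ for $i\in[t]$, $x\in\{0,1\}$. The transitions are:

| state | $a$ | $b$ | $p$ |
|---|---|---|---|
| $\rho$ | $h_1$ | – | – |
| $h_j$ | $g_j$ | $h_{\pi(j)}$ | – |
| $g_j$ | $h_{\sigma(j)}$ | $q_j$, if $j<t$ | – |
| $q_j$, $j>1$ | $q_{j-1}$ | $q_j$ | – |
| $q_1$ | $(1,0)$ | $q_1$ | – |
| $(1,x)$ | $(2,x)$ | $(1,1-x)$ | – |
| $(i,x)$, $1<i<t$ | $(i+1,x)$ | $(i,x)$ | – |
| $(t,0)$ | – | – | $\rho$ |
| $(t,1)$ | – | – | $(t,1)$ |

The filter $\mathscr R_2$ uses $bb$ in place of $p$. It is obtained as follows.

- Delete $p$. Give each white state $v$ a white *twin* $\hat v$, with $\hat v\cdot a=v\cdot a$ where the latter exists, and with no $b$-child.
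- Redirect each $b$-transition in the table to the twin of its target.
- Add white states $e_0,e_1$, with $(t,x)\cdot b=e_x$, $\;e_0\cdot b=\rho$ and $e_1\cdot b=\hat h_1$.
- Add two points $*_0,*_1$. The twin of $(i,x)$ has type $A_i^x\cup\{*_x\}$, and other twins have type $[k]\cup\{*_0,*_1\}$. Put $T(e_0)=\{*_0,*_1\}$ and $T(e_1)=[k]$.

Finally, discard unreachable states.

**Lemma 19.** Both register filters have $\mu\ge2^{t-1}$, whereas $z(\mathscr R_3)\le k+1$ and $z(\mathscr R_2)\le k+3$. If the sets are $r$-independent, then $z_r(\mathscr R_3)\le k+1$.

*Proof.* Call $\{(i,0),(i,1)\}$ an *opposite pair*.

Consider $\mathscr R_3$ with $r$-independent sets, $r\ge2$. The types of a set $U$ of at most $r$ white states share a point exactly when $U$ contains no opposite pair. In that case $U\cdot a$ and $U\cdot b$ are white and contain no opposite pair, and $|U\cdot p|\le1$. So the types form a typing, and the point cliques are $r$-zipped.

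For $\mathscr R_2$, we check that children with disjoint types have parents with disjoint types.

- Two such $a$-children form an opposite pair with $i\ge2$. Their parents are $(i-1,0)$ and $(i-1,1)$, each possibly replaced by its twin.
- Two such white $b$-children are either the twins of an opposite pair or $e_0,e_1$. Their parents form an opposite pair.
- The only $b$-parent of $\rho$ is $e_0$, and every other state with a $b$-child has its type inside $[k]$.

Thus $\mathscr R_2$ has a typing on $k+3$ points.

In either filter, $aa$ induces $\sigma$ on $H=\{h_1,\dots,h_N\}$, and $ba^{2N}$ induces $\pi$. Suppose a closed cover has fewer than $N$ cliques. By Lemma 12 it holds $H$. For each $x\in\{0,1\}^{t-1}$ it then holds
$$H\cdot ab\,(ab^{x_1})(ab^{x_2})\cdots(ab^{x_{t-1}})\,a=\{(t,x_1),(t-1,x_2),\dots,(2,x_{t-1})\}.$$
This identity is valid in both filters because the word has no factor $bb$. The union of any two of these $N$ sets contains an opposite pair. That pair is incompatible, as witnessed by $a^{t-i}p$ or $a^{t-i}bb$. So the cover has at least $N$ cliques, a contradiction. ∎

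### 5.2 The limit of two observations

Passing from $\mathscr R_3$ to $\mathscr R_2$ cost two points, and each point is worth a factor of about two in $\lg\mu$. We now show that this loss is unavoidable, using one classical fact.

**Lemma 20 ([9,10,16]).** The powers of a binary relation on $D$ elements are periodic from exponent $(D-1)^2+1$ onward, with period at most the largest order of a permutation of $D$ elements. Consequently there are $2^{O(\sqrt{D\lg D})}$ distinct powers.

**Lemma 21.** If $\mathscr F$ has two observations and $z=z(\mathscr F)\ge5$, then
$$\mu(\mathscr F)\le2^{O(\sqrt{z2^z})}\,\lambda(z-3).$$

The proof is a dichotomy. Either short words repeatedly compress the information into $z-3$ points, or very few types can ever affect the output.

*Proof.* Let $Y=\{a,b\}$, and take the typing of a minimum zipped cover. If no output has more than $z-3$ points, Lemma 10 gives $\mu\le z\lambda(z-3)$. Otherwise some output, which we call white, has a point set $I$ of size $z-2$ or $z-1$. At most two points are not white.

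Write $A\to_yA'$ if some state of type $A$ has a $y$-child of type $A'$, and define $\to_w$ by composing these relations. Let $\mathcal Aw$ be the image of a family $\mathcal A$ of types under $\to_w$. Then $V(\mathcal A)\cdot w\subseteq V(\mathcal Aw)$. By Definition 7,
$$A\cap B\ne\varnothing,\quad A\to_wA',\quad B\to_wB'\quad\Longrightarrow\quad A'\cap B'\ne\varnothing.\tag{2}$$
Write $\Rightarrow_w$ for the same relation restricted to paths whose types, including the endpoints, are all white.

A set $X\subseteq I$ is *tied* for $w$ if the $\Rightarrow_w$-images of the types meeting $X$ form an intersecting family, possibly empty. It is *dead* for $w$ if there are no such images. The following facts come directly from (2) and the definitions.

- Single points are tied for every word, and subsets of tied sets are tied.
- Adding dead points to a tied set leaves it tied.
- A set tied (or dead) for $u$ is tied (or dead) for $uw$.

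Call $w$ *narrow* if $I$ can be partitioned into at most $z-3$ sets tied for $w$, and *wide* otherwise.

**Case 1: all words of $W$ are narrow, where $W$ is $\{ab\}$, $\{ba\}$ or $\{aa,bb\}$.**

For $w\in W$, we list at most $\lambda(z-3)+6$ intersecting families such that $\mathcal Aw$ lies within one of them for every intersecting $\mathcal A$.

Suppose first that $w=uu'$, with either factor possibly empty, and that $\mathcal Au$ contains a non-white type. Then $\mathcal Au$ is an intersecting family on at most two points. It lies in the family $\mathcal S_i$ of all types containing some non-white point $i$, so $\mathcal Aw\subseteq\mathcal S_iu'$. There are at most six families $\mathcal S_iu'$.

Otherwise $\mathcal Aw$ is the $\Rightarrow_w$-image of $\mathcal A$. Fix $\varphi:I\to[z-3]$ whose fibres are tied for $w$. Extend $\{\varphi(A)\mid A\in\mathcal A\}$ to a maximal intersecting family $\mathcal M$ on $[z-3]$. Any two white types $A$ with $\varphi(A)\in\mathcal M$ meet a common fibre. The $\Rightarrow_w$-images of all these types therefore form an intersecting family, which contains $\mathcal Aw$ and depends only on $\mathcal M$. This completes the list.

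Let $\mathfrak L$ consist of the families listed for all $w\in W$, together with $\{T(v_0)\}$. Consider the non-empty cliques $V(\mathcal Lu)$, where $\mathcal L\in\mathfrak L$ and $u$ has no factor in $W$. For $y\in Y$, either $uy$ has no factor in $W$, or it ends in a word of $W$, in which case $\mathcal Luy$ lies within a member of $\mathfrak L$. So the image of each clique lies in another. One clique contains $v_0$ and all states are reachable, so they form a closed cover.

According to $W$, the words $u$ are of the form $b^ia^j$, of the form $a^ib^j$, or alternating. Alternating words have the form $(ab)^ia^j$ or $(ba)^ib^j$. There are at most $2^z$ types, so by Lemma 20 these words give $2^{O(\sqrt{z2^z})}$ distinct relations $\to_u$. The bound follows.

**Case 2: $ab$, $ba$, and at least one of $aa,bb$ are wide.**

Then $a$ and $b$ are wide as well. Let $D_y$ be the set of points dead for $y$. For $X\subseteq I$, define
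$$y^{-1}X=\bigcup\{A\mid A\Rightarrow_yA'\text{ for some }A'\subseteq X\}.$$
This operation is monotone, and $y^{-1}X$ avoids $D_y$. By (2), it sends disjoint sets to disjoint sets. Also by (2), every $y$-image of a type meeting $y^{-1}X$ meets $X$. Hence, if $X$ is tied (or dead) for $u$, then $y^{-1}X$ is tied (or dead) for $yu$.

Let $\mathfrak T$ be the smallest collection containing $D_a,D_b$ and closed under $a^{-1},b^{-1}$. Call a white type *leaky* if some word leads it to a non-white type. By (2), a white type with a non-white $y$-image lies in $D_y$. Working backwards along a path from its first non-white type, every leaky type lies in a member of $\mathfrak T$.

*Claim: every member of $\mathfrak T$ has at most two points.*

If $|I|=z-2$, a wide word has no tied pair and hence no dead point, so $\mathfrak T=\{\varnothing\}$. Assume then that $|I|=z-1$. For a wide word:

- **(W1)** there is no tied triple, and there are no two disjoint tied pairs;
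- **(W2)** at most one point is dead, and if one is, any tied set avoiding it has at most one point.

Here (W1) follows from the definition of narrowness, and (W2) follows from (W1).

Suppose some member of $\mathfrak T$ has more than one point. Since $|D_a|,|D_b|\le1$, the preimage of some single point has more than one point. By symmetry, say $E=a^{-1}\{i\}$ does. It is tied for $a$, so $|E|=2$. It avoids $D_a$, so $D_a=\varnothing$ by (W2). As $\mathfrak T\ne\{\varnothing\}$, we have $D_b=\{*\}$ for some point $*$, which is dead for $b$, $ba$ and $bb$.

It suffices to show that the collection consisting of $E$ and all sets with at most one point is closed under preimages. Each of the following has at most one point:

- $a^{-1}\{j\}$ for $j\ne i$, since it is tied for $a$ and disjoint from $E$;
- $b^{-1}\{j\}$ for any $j$, since it is tied for $b$ and avoids $*$;
- $b^{-1}E$, since it is tied for $ba$ and avoids $*$.

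Only $a^{-1}E$ remains. The set $a^{-1}\{*\}$ is dead for $ab$, so it has at most one point, and hence $i\ne*$. It is then disjoint from the pair $E$, which is tied for $ab$. By (W2), $a^{-1}\{*\}$ is empty.

If $b^{-1}\{*\}$ were empty too, then $\mathfrak T=\{\varnothing,\{*\}\}$, contrary to our supposition. So it contains a point, which differs from $*$ and is dead for $bb$. Thus $bb$ is narrow, and so $aa$ is wide.

Both $E$ and $a^{-1}E$ are tied for $aa$. If $i\in E$, then $a^{-1}E\supseteq E$, and (W1) gives equality. If $i\notin E$, the two sets are disjoint, and (W1) gives $|a^{-1}E|\le1$. The claim is proved.

Say that two types *conflict* if some word leads them to types with different outputs. By (2), no type conflicts with itself. If $\mathcal A$ is conflict-free, then $V(\mathcal A)$ is a clique and $\mathcal Ay$ is conflict-free. So the maximal conflict-free families give a closed cover.

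Every conflict involves a leaky or non-white type, and hence a type with at most two points. There are at most $z^2$ such types, and a maximal conflict-free family is determined by which of them it contains. Therefore $\mu\le2^{z^2}$, which is within the stated bound. ∎

## 6 Main result: the exact gap

**Theorem 22 (Exact gap).** Let $z\ge2$. Over unrestricted alphabets, a filter with $z(\mathscr F)=z$ and $\mu(\mathscr F)=m$ exists if and only if
$$z\le m\le\lambda(z-1)+1.$$
For each $z$, all these values are attained by two-output filters that share one compatibility graph and one collection of zipper constraints.

*Proof.* Lemmas 4 and 10 give necessity. For $z=2$, take a two-state filter with distinct outputs.

Otherwise put $k=z-1\ge2$, and let $n\ge2^{k+1}$. Form the $n$-state hub filter in which $\mathcal X$ contains every non-empty proper subset of $[k]$. This is possible since $N=n-2^k+1\ge2^k+1$. For $\mathfrak Q$, choose $m-1$ maximal intersecting families, including the $k$ stars, and remove the set $[k]$ from each.

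The states $\rho,x_{\{1\}},\dots,x_{\{k\}}$ are pairwise incompatible. So Property 14 gives $z(\mathscr F)=k+1$.

The $m$ cliques $\{\rho\}$ and $H\cup V(\mathcal Q)$, for $\mathcal Q\in\mathfrak Q$, include all point cliques and therefore hold every state and every edge. By Lemma 15(a) they form a closed cover.

Conversely, by Lemma 15(b), a closed cover with fewer than $n$ cliques holds every $V(\mathcal Q)$. Two distinct maximal intersecting families contain opposite members of some complementary pair, so these sets need different cliques. One more is needed for $\rho$. Hence
$$\mu(\mathscr F)=\min\{n,m\}.\tag{3}$$
Take $n=\max\{2^{k+1},\lambda(k)+1\}$. Then $\mu=m$, and by Property 14 the graph and constraints do not depend on $m$. ∎

Even a filter that cannot be reduced at all may have a very small zipped cover.

**Corollary 23.** For sufficiently large $n$, the least value of $z(\mathscr F)$ among $n$-state filters with $\mu(\mathscr F)=n$, over unrestricted alphabets, is
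$$1+\min\{k\mid\lambda(k)\ge n-1\}=\lg\lg n+\tfrac12\lg\lg\lg n+O(1).$$

*Proof.* Lemma 10 gives the lower bound, and Lemma 6 the estimate. For large $n$ the minimizing $k$ satisfies $2^{k+1}\le n$, so (3) applies with $m=\lambda(k)+1$. ∎

**Theorem 24 (Fixed alphabets).** Let $M_q(z)$ be the largest $\mu(\mathscr F)$ among filters with at most $q$ observations and $z(\mathscr F)\le z$. Then $M_1(z)=z$ and, as $z\to\infty$,
$$M_2(z)=\lambda(z-1)^{1/4+o(1)},\qquad M_q(z)=\lambda(z-1)^{1-o(1)}\quad(q\ge3).$$
The lower bounds for $q\ge2$ need only two outputs.

*Proof.* For $q=1$, use Property 11(ii) and a path of $z$ states with distinct outputs. For $q\ge3$, Property 17 and Lemmas 10 and 19 give
$$2^{t(z-1)-1}\le M_q(z)\le\lambda(z-1)+1.$$
For $q=2$, Lemmas 19 and 21 give
$$t(z-3)-1\le\lg M_2(z)\le\lg\lambda(z-3)+O(\sqrt{z2^z}).$$
Now $t(k)\sim\lg\lambda(k)$. By Lemma 6, $\lg\lambda(z-3)\sim\frac14\lg\lambda(z-1)$, and the error term is of smaller order. ∎

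One might hope to recover exactness by constraining triples, or somewhat larger sets. This fails as well.

**Theorem 25 (Larger constraints).** For every $r\ge2$, each of the following holds for infinitely many $n$, with absolute implied constants.

- (a) Some $n$-state filter with three observations and two outputs has $\mu\ge n/5$ and $z_r=O(r2^r\lg\lg n)$.
- (b) Some $n$-state filter with two outputs, over an alphabet growing with $n$, has $\mu\ge n/5$ and $z_r=O(r^2\lg n)$.

*Proof.* (a) For $t\ge2$, the filter $\mathscr R_3$ has $n=2^t+3t\le5\cdot2^{t-1}$ states. Apply Lemma 19 to the $r$-independent sets of Property 17.

(b) Let $t>r$ and $k=\lceil e(r+1)^2\ln t\rceil$. We use a cover-free family [2,6], that is, sets $A_1,\dots,A_t\subseteq[k]$ of which none lies in the union of $r$ others. One exists: placing each point in each set independently with probability $1/(r+1)$ fails with probability less than $t^{r+1}\exp(-k/(e(r+1)))\le1$.

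Cover-freeness makes these sets and their complements $2t$ distinct non-empty proper sets. Let them form $\mathcal X$, take $N=2t+1$, and let $\mathfrak Q$ consist of
$$\mathcal Q_v=\{A_v\}\cup\{[k]\setminus A_u\mid u\ne v\},\qquad v\in[t].$$
Any $r$ members of $\mathcal Q_v$ share a point. The point cliques of the resulting hub filter thus hold $H$, all edges, and all subsets of each $V(\mathcal Q_v)$ of size at most $r$. Checking the five kinds of observation as in Lemma 15(a) shows that they are $r$-zipped.

For $u\ne v$, the families $\mathcal Q_u$ and $\mathcal Q_v$ contain complementary sets. Lemma 15(b) gives $\mu\ge t$, while $n=4t+2\le5t$. ∎

For fixed $r$, the order $\lg\lg n$ in (a) is best possible, by $z_r\ge z$ and Lemma 10.

Hardness of approximating FM was studied in [15]. Our last theorem shows that it persists when the MZCC instance carries no information beyond its size.

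**Theorem 26 (Hardness with fixed pairs).** There is a class of two-output filters, with polynomial-size alphabets, in which $(G_{\mathscr F},\mathcal Z_{\mathscr F})$ depends only on the number $n$ of states and $z(\mathscr F)=O(\lg n)$. On this class, approximating $\mu(\mathscr F)$ within $n^{1-\varepsilon}$ is NP-hard for every fixed $\varepsilon\in(0,1)$.

*Proof.* Let $\Gamma$ be a graph on $[t]$, $t\ge2$. By the explicit part of Property 17, fix 2-independent sets $A_1,\dots,A_t\subseteq[k]$ that depend only on $t$, with $k=O(\lg t)$. Form the hub filter whose $\mathcal X$ consists of these sets and their complements, with $N=2t+1$ and families
$$\mathcal Q_v=\{A_v\}\cup\{[k]\setminus A_u\mid uv\in E(\Gamma)\},\qquad v\in[t].$$
This takes polynomial time, and $n=4t+2$. Property 14 gives the claims about the MZCC instance.

A union of sets $V(\mathcal Q_v)$ is a clique exactly when the vertices $v$ are independent in $\Gamma$. Since $\chi(\Gamma)<n$, Lemma 15(b) gives $\mu\ge\chi(\Gamma)$. Conversely, take one such union for each class of an optimal coloring, and add the point cliques. This cover is closed by Lemma 15(a). Thus
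$$\chi(\Gamma)\le\mu(\mathscr F)\le\chi(\Gamma)+k+1.$$
An $n^{1-\varepsilon}$-approximation to $\mu$ therefore approximates $\chi(\Gamma)$ within $O(t^{1-\varepsilon}\lg t)$. Approximating the chromatic number within $t^{1-\varepsilon/2}$ is NP-hard [23]. ∎

## 7 Conclusion and outlook

Pairwise zipping is a relaxation of filter reduction. It is exact in the cases of Property 11, and its optimum always bounds the size of the minimal filter, but the best such bound is $\lambda(z-1)+1$. Exact methods must in general enforce closure of whole cliques, as the encodings of [19] do.

Two questions remain. For fixed alphabets with at least two observations, we determined the logarithm of the worst case only asymptotically, and we do not know whether some fixed alphabet attains $\lambda(z-1)+1$ for every $z$. For $r\ge3$, the largest $\mu$ is doubly exponential in $z_r$ when $r$ is fixed, but its exact value and its dependence on $r$ are open.
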